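\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\zp}{\mathbb{Z}_p}
\newcommand{\AAM}{\mathrm{AAM}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\partint}{\mathcal{C}_{\mathrm{PartInt}}(q)}

\title{A Short Proof of a Lower Bound for\\ Matroid Intersection Prophet Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saxena, Velusamy, and Weinberg proved that prophet inequalities for the intersection of $q$ partition matroids must lose a factor of $q^{1/2+\Omega(1/\log\log q)}$. We give a short, self-contained proof of their theorem. It yields a lower bound of $q^{0.63}$ for all sufficiently large $q$, using the same fully symmetric instance with i.i.d.~Bernoulli values.

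The proof iterates one formula, $h(x,y)=(f(x),\,g(x)+f(y),\,g(y))$, to show that $p^p$ disjoint cliques of size $p$ have product dimension $O(p^{\log_2 3}\log p)$. Stronger, nearly linear bounds were recently obtained by Fotakis, Platanos, and Tolias. Our contribution is the simplicity of the argument.
\end{abstract}

\section{Introduction}

A gambler watches independent nonnegative values $X_1,\dots,X_n$ arrive in a fixed order. She knows their distributions, and must take or discard each element on the spot, keeping the set she has taken inside a known family $\mathcal{I}$. She earns the total value of that set. Her benchmark is a prophet, who sees every value first and then takes the best set in $\mathcal{I}$. For a class $\mathcal{C}$ of feasibility constraints, $\alpha(\mathcal{C})$ is the worst-case ratio between the expected rewards of the prophet and the best gambler.

Let $\partint$ be the class of intersections of $q$ partition matroids. It is known that $\alpha(\partint)\le q+1$~\cite{CCFPW22}. An instance of Kleinberg and Weinberg~\cite{KW12} gives a lower bound of $\Omega(\sqrt q)$, which Saxena, Velusamy, and Weinberg~\cite{SVW23} raised to $q^{1/2+\Omega(1/\log\log q)}$. We give a short proof of their theorem, in the following stronger form.

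\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for every integer $q\ge 6$,
\[
\alpha(\partint)\;\ge\; c\left(\frac{q}{\log q}\right)^{\log_3 2}.
\]
The bound is witnessed by fully symmetric constraints and i.i.d.~Bernoulli values, in any fixed arrival order. Since $\log_3 2=0.6309\ldots$, the right side exceeds $q^{0.63}$ for all sufficiently large $q$. In particular, $\alpha(\partint)\ge q^{1/2+\Omega(1/\log\log q)}$.
\end{theorem}

Theorem~\ref{thm:main} is not the strongest bound known. Fotakis, Platanos, and Tolias~\cite{FPT26} prove $\Omega(q/\log q)$ with non-identical distributions, and $qe^{-O(\sqrt{\log q})}$ with i.i.d.~Bernoulli values. What we offer is a simpler route to the theorem of~\cite{SVW23}.

\subsection{Context and Technical Highlights}\label{sec:context}

The instance of~\cite{KW12} consists of $p^p$ groups of $p$ elements, and a set is feasible if it stays within one group. Its ratio is easily seen to be $\Omega(p)$. The difficulty is to describe it with far fewer than $p^2$ partition matroids. For this it suffices to find $p^p$ short vectors over $\zp$ such that the difference of any two contains every residue~\cite{AA20}.

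We build these vectors by a recursion that doubles both the number of residues covered and the logarithm of the number of vectors, while only tripling the length. The recursive step is Lemma~\ref{lem:merge}, and its proof is a check of two cases. We know of three earlier proofs of the theorem of~\cite{SVW23}, and they compare as follows.

\begin{itemize}
\item The original proof~\cite{SVW23} starts from a theorem of Alon and Alweiss~\cite{AA20}, which rests on balanced words, a randomized partition lemma based on Hall's theorem, and an iterated counting argument. It then changes the prime modulus and applies random dilations. We need none of these steps.

\item The first proof in~\cite{FPT26} uses a different instance, with $q$ layers of geometrically growing values. It bounds the gambler by an exponential potential and the prophet by analyzing a greedy allocation. It does not apply to i.i.d.~values. In the instance we use, each player is handled in a few lines.

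\item The second proof in~\cite{FPT26} also constructs vectors for the instance of~\cite{KW12}. It indexes bits and residues by lattice points, and uses convex position to isolate a term in a sumset. It then finds a large set in convex position by Behrend's sphere argument~\cite{Beh46} and balances the dimension against the side lengths. Our induction needs no geometry and no optimization of parameters.
\end{itemize}

\subsection{Related Work}\label{sec:related}

The ratio is $2$ for a single choice~\cite{KS78,SC84} and for a single matroid~\cite{KW12}, and it is $O(q)$ for $q$ arbitrary matroids~\cite{KW12,FSZ16}. Instances made of mutually incompatible groups go back to Babaioff, Immorlica, and Kleinberg~\cite{BIK07}. The product dimension of disjoint cliques was studied by Lov\'asz, Ne\v{s}et\v{r}il, and Pultr~\cite{LNP80}, and later in~\cite{AA20}. The reductions in Sections~\ref{sec:prelim} and~\ref{sec:connect} come from~\cite{KW12,AA20,SVW23}, and we include their proofs.

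Lemma~\ref{lem:merge} has two close antecedents. The first is the method of Gargano, K\"orner, and Vaccaro~\cite{GKV93,GKV94}, as used in~\cite{AA20}. There, the first block in which two words differ covers one set of residues, and the last such block covers another. We use the same principle, but enforce it by adding two vectors, where~\cite{AA20} uses a Markov chain on a partition of the balanced words.

The second is the convolution construction of~\cite[Lemma~6]{FPT26}. When our recursion is unrolled, its coordinates are convolutions of that form, with both index sets equal to a Boolean cube instead of a box and a sphere. Our vectors therefore fit their template, and our base case is their device of listing a weighted bit with both signs. The new ingredient is the merging lemma, which applies to arbitrary covering maps and replaces the geometric analysis. The saving of three blocks over four, with the resulting exponent $\log_2 3$, recalls Karatsuba multiplication~\cite{KO62}.

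\subsection{Summary and Roadmap}

Section~\ref{sec:prelim} defines covering maps and relates them to product dimension. Section~\ref{sec:connect} turns a covering map into a hard instance. Section~\ref{sec:main} contains the new argument, and Section~\ref{sec:conclusion} lists open questions. No outside result is used in the proofs.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic Notation.} Throughout, $p\ge2$ is an integer, not necessarily prime, and $\zp$ is the group of residues modulo $p$. We write $(u,v,w)$ for the concatenation of vectors $u,v,w$.

\paragraph{Partition Matroids.} A coloring of a finite ground set defines a \emph{partition matroid}, whose independent sets are those in which no color repeats. A family of feasible sets is \emph{fully symmetric} if any element can be sent to any other by a permutation of the ground set that preserves the family.

\subsection{Product Dimension and Covering Maps}

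The \emph{product dimension} of a graph is the least number of proper vertex colorings such that any two non-adjacent vertices agree in at least one of them. We write $\PD(p,N)$ for the product dimension of $N\ge 2$ disjoint cliques of size $p$.

\begin{definition}
Let $X$ be a finite set and $S\subseteq\zp$. A map $f\colon X\to\zp^\ell$ is \emph{$S$-covering} if, for all distinct $x,x'\in X$, every element of $S$ occurs as a coordinate of $f(x)-f(x')$. We call $\ell$ the \emph{length} of $f$. Let $\AAM(p,N)$ be the least length of a $\zp$-covering map on a set of size $N$.
\end{definition}

A $\zp$-covering map is injective, and its image is a covering family in the sense of~\cite{AA20}. For prime $p$, $\AAM(p,N)$ is thus the quantity of the same name in~\cite{SVW23}.

\begin{observation}[\cite{AA20}]\label{obs:pd}
$\PD(p,N)\le\AAM(p,N)$.
\end{observation}

\begin{proof}
Let $f\colon X\to\zp^\ell$ be $\zp$-covering with $|X|=N$, and take the cliques to be $\{x\}\times\zp$ for $x\in X$. In the $t$-th of $\ell$ colorings, give $(x,i)$ the color $f(x)_t+i$. No color repeats within a clique. If $x\ne x'$, then $(x,i)$ and $(x',i')$ agree in any coloring $t$ with $f(x)_t-f(x')_t=i'-i$, and such a $t$ exists because $f$ is $\zp$-covering.
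\end{proof}

\subsection{Matroid Intersection Prophet Inequalities}

An instance consists of a family $\mathcal{I}$, independent value distributions, and an arrival order. Its \emph{ratio} is $\mathbb{E}[\max_{A\in\mathcal{I}}\sum_{e\in A}X_e]$ divided by the largest expected reward of an online strategy, which may be randomized. The quantity $\alpha(\partint)$ is the supremum of this ratio over instances in which $\mathcal{I}$ is an intersection of $q$ partition matroids.

\section{Connecting Prophet Inequalities to Covering Maps}\label{sec:connect}

\begin{proposition}[\cite{KW12,SVW23}]\label{prop:kw}
If $q\ge\AAM(p,p^p)$, then some fully symmetric intersection of $q$ partition matroids, with i.i.d.~Bernoulli values, has ratio at least $(1-1/e)p/2$ in every fixed arrival order.
\end{proposition}

\begin{proof}
The elements are the vertices of $p^p$ disjoint cliques of size $p$, and a set is feasible if it lies within one clique. These constraints are fully symmetric, since we may permute the cliques and the vertices inside each clique. By Observation~\ref{obs:pd}, there are $q$ colorings (repeating one if necessary) such that two elements agree in some coloring exactly when they lie in different cliques. The feasible sets are therefore the common independent sets of the corresponding $q$ partition matroids.

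Let each value be $1$ with probability $1/p$, and $0$ otherwise. With probability $1-(1-p^{-p})^{p^p}\ge1-1/e$, some clique consists entirely of ones. So the prophet expects at least $(1-1/e)p$.

The first element that the gambler takes is worth at most $1$, and it confines her to its clique. At most $p-1$ elements of that clique are still to arrive, and each has mean $1/p$ conditional on the history so far. So she expects less than $2$.
\end{proof}

\section{Proof of Main Result}\label{sec:main}

\subsection{Overview of the Proof}

Suppose that $f$ covers $S$ and $g$ covers $T$, both on the domain $X$. The obvious way to cover $S\cup T$ on the larger domain $X\times X$ is to send $(x,y)$ to
\[
\bigl(f(x),\;g(x),\;f(y),\;g(y)\bigr).
\]
This multiplies the length by $4$, and $\log_2p$ rounds multiply it by $p^2$.

However, the block $f(y)$ is needed only to compare inputs with the same $x$, and for those inputs $g(x)$ cancels in the difference. Likewise, $g(x)$ is needed only to compare inputs with the same $y$, and for those $f(y)$ cancels. The two middle blocks can therefore be replaced by their sum. The length now grows by a factor of $3$ per round, and $p^2$ becomes $p^{\log_2 3}$.

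\subsection{A Key Theorem}

\begin{theorem}\label{thm:key}
For every integer $p\ge2$, with $d=\lceil\log_2p\rceil$,
\[
\PD(p,p^p)\;\le\;\AAM(p,p^p)\;\le\;2d\cdot3^d\;=\;O\bigl(p^{\log_23}\log p\bigr).
\]
\end{theorem}

We first deduce the main result from this bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $q\ge6$, let $d\ge1$ be the largest integer with $2d\cdot3^d\le q$, and put $p=2^d$. By Theorem~\ref{thm:key} and Proposition~\ref{prop:kw}, there is an instance of the required kind with ratio at least $(1-1/e)p/2$. We have $d\le\log_3q$, and the maximality of $d$ gives $q<2(d+1)3^{d+1}\le12d\cdot3^d$. Hence
\[
p=(3^d)^{\log_32}>\left(\frac{q}{12\log_3q}\right)^{\log_32}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:key}}

\begin{lemma}[Merging]\label{lem:merge}
Let $f,g\colon X\to\zp^\ell$ be $S$-covering and $T$-covering, respectively. Then the map $h\colon X\times X\to\zp^{3\ell}$ given by
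\[
h(x,y)=\bigl(f(x),\;\;g(x)+f(y),\;\;g(y)\bigr)
\]
is $(S\cup T)$-covering.
\end{lemma}

\begin{proof}
Let $(x,y)\ne(x',y')$ and consider $h(x,y)-h(x',y')$. If $x\ne x'$, its first block $f(x)-f(x')$ contains every element of $S$. If $x=x'$, then $y\ne y'$, and its middle block equals $f(y)-f(y')$, which contains every element of $S$. Symmetrically, every element of $T$ appears in the last block if $y\ne y'$, and in the middle block if $y=y'$.
\end{proof}

\begin{lemma}\label{lem:iterate}
For all integers $b\ge1$ and $k\ge0$, and every $S\subseteq\zp$ with $|S|\le2^k$, there is an $S$-covering map of length $2b\cdot3^k$ on $\{0,1\}^{b2^k}$.
\end{lemma}

\begin{proof}
We use induction on $k$. If $k=0$, then $S\subseteq\{s\}$ for some $s$, and we take $f(x)=(sx,-sx)$. A bit in which $x$ and $x'$ differ puts both $s$ and $-s$ among the coordinates of $f(x)-f(x')$. If $k\ge1$, split $S$ into two sets of size at most $2^{k-1}$, take a covering map for each by induction, and apply Lemma~\ref{lem:merge}.
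\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
The first inequality is Observation~\ref{obs:pd}. For the second, apply Lemma~\ref{lem:iterate} with $S=\zp$ and $b=k=d$. The resulting map has length $2d\cdot3^d$, and its domain has $(2^d)^{2^d}\ge p^p$ elements. Restrict it to any $p^p$ of them.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
The same lemma handles any number $N\ge2$ of cliques. Put $n=\lceil\log_2N\rceil$, $m=\min\{p,n\}$, and $k=\lceil\log_2m\rceil$. Split $\zp$ into $\lceil p/2^k\rceil$ sets of size at most $2^k$, apply Lemma~\ref{lem:iterate} to each with $b=\lceil n/2^k\rceil$, and concatenate the resulting maps on a common input. Both $p/2^k$ and $n/2^k$ exceed $1/2$, so rounding up at most doubles each of them, and
\[
\AAM(p,N)\;\le\;8pn\,(3/4)^k\;\le\;\frac{8pn}{m^{\log_2(4/3)}}.
\]
For large $p$ and $N$ with $\log_2N\le p^{\log_2\log_2p}$, we have $m\ge n^{\Omega(1/\log\log n)}$. This recovers the general bound $\AAM(p,N)\le p\log_2p\cdot n^{1-\Omega(1/\log\log n)}$ that~\cite{SVW23} proves in that range.
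\end{remark}

\section{Conclusion}\label{sec:conclusion}

One merging step, iterated $\lceil\log_2p\rceil$ times, describes the instance of~\cite{KW12} with polynomially fewer than $p^2$ partition matroids. This is consistent with the barrier in~\cite[Section~4.4]{SVW23}, which concerns procedures that only scale and concatenate vectors, whereas Lemma~\ref{lem:merge} also adds them. We close with two questions.
\begin{itemize}
\item Our recursion gives the exponent $\log_23$, while $\PD(p,p^p)=p^{1+o(1)}$ by~\cite{FPT26}. Can an equally short recursion reach exponents arbitrarily close to $1$?
\item Is $\alpha(\partint)=\Theta(q)$? A logarithmic factor separates the bounds of~\cite{FPT26} and~\cite{CCFPW22}.
\end{itemize}

\end{document}
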